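\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{fullpage}
\usepackage{mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Jay}{\mathscr{J}}

\begin{document}

\title{A direct construction of the flow of mixed strategies in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hynd showed that a monotone game in a dual Banach space generates a flow whose time averages converge to a Nash equilibrium. We give a short proof of this theorem which does not rely on the theory of maximal monotone operators. The flow is obtained from a delay equation whose solutions are Lipschitz by construction. Apart from basic functional analysis, we need only Brouwer's theorem, and we show that the statement in turn implies Brouwer's theorem. The same proof covers symmetric and mean field games.
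\end{abstract}

\section{Introduction}
Consider $N$ players who each randomize over finitely many actions. Player $j$ picks a probability vector $x_j$ and pays an expected cost $F_j(x_1,\dots,x_N)$. A Nash equilibrium is a choice of these vectors at which nobody gains by deviating alone. One way to look for it is to let all of the players descend their own costs at the same time:
\[
\dot u_j(t)+\partial_{x_j}F_j(u(t))\ni 0\qquad (j=1,\dots,N).
\]
The path $u$ may circle an equilibrium forever, even in a two-player zero-sum game. If the game is monotone, however, the time average of $u$ converges to an equilibrium. Hynd \cite{Hynd} proved this in a setting that includes mixed strategies on any compact metric space of actions. The purpose of this note is to give a simpler proof of his theorem.

\subsection{Previous work}
Flows of this kind were studied for monotone games by Fl\aa m \cite{Flam} in finite dimensions and by Awi, Hynd and Mawi \cite{AHM} in Hilbert spaces. The proof in \cite{Hynd} attaches an operator on a Hilbert space to the game and then applies four theorems. The Fan--Glicksberg theorem and Minty's criterion show that the operator is maximal monotone. The K\=omura--Br\'ezis theorem \cite{Komura,Brezis} supplies the flow, and the Baillon--Br\'ezis theorem \cite{BB} gives weak convergence of its averages. A further lemma turns this into weak* convergence.

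Most of the work lies in the existence theorem. The survey of Peypouquet and Sorin \cite[Section 2]{PS} describes its two standard proofs. One uses Yosida approximations. The other uses the implicit scheme of Crandall and Liggett \cite{CL} together with Kobayashi's inequality. Both require an estimate comparing two different approximations, and both use maximality to identify the limit.

Recently, Conger, Hoffmann and Savar\'e \cite{CHS} developed a theory of evolution variational inequalities in metric spaces which includes $N$-player games. They obtain solutions as limits of piecewise constant approximations, by compactness or by a Cauchy estimate. Theirs is the closest work we know to the construction below. Their contraction estimates assume an inequality between values of the costs which is not among Hynd's hypotheses.

\subsection{A general setting}
We keep the framework of \cite{Hynd}. Let $X$ be a separable real Banach space, let $K_1,\dots,K_N$ be nonempty, convex, weak* compact subsets of $X^*$, and put $K=K_1\times\cdots\times K_N$. For $\mu\in K$, we write $(\nu_j,\mu_{-j})$ for the result of replacing $\mu_j$ by $\nu_j$. The costs $F_1,\dots,F_N:K\to\R$ are weak* continuous, and
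\begin{equation}\label{convex}
\nu_j\mapsto F_j(\nu_j,\mu_{-j})\ \text{ is convex on $K_j$ for all $\mu\in K$ and all $j$.}
\end{equation}
Set
\[
\partial_{\mu_j}F_j(\mu)=\big\{x\in X:\ \langle\nu_j-\mu_j,x\rangle\le F_j(\nu_j,\mu_{-j})-F_j(\mu)\text{ for all }\nu_j\in K_j\big\}.
\]
Thus $\mu$ is a \emph{Nash equilibrium} when each of these $N$ sets contains $0$. The game is \emph{monotone} if
\begin{equation}\label{monotone}
\sum_{j=1}^N\langle\mu_j-\nu_j,x_j-y_j\rangle\ge0
\end{equation}
for all $\mu,\nu\in K$ and all choices of $x_j\in\partial_{\mu_j}F_j(\mu)$ and $y_j\in\partial_{\mu_j}F_j(\nu)$.

\subsection{Approximation result}
Fix a centered, nondegenerate Gaussian measure $\eta$ on $X$. Let $H$ be the closure of $X^*$ in $L^2(X,\eta)$, and define $\Jay:H\to X$ by the Bochner integral $\Jay\sigma=\int_X x\,\sigma(x)\,d\eta(x)$. The admissible initial conditions form the set
\begin{equation}\label{domain}
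\D=\big\{\mu\in K:\ \Jay^{-1}\big(\partial_{\mu_j}F_j(\mu)\big)\ne\emptyset\text{ for each }j\big\}.
\end{equation}

\begin{thm}[Hynd {\cite[Theorem 1.1]{Hynd}}]\label{main}
Assume \eqref{convex} and \eqref{monotone}, and let $\mu^0\in\D$. Then exactly one absolutely continuous path $\xi:[0,\infty)\to H^N$ takes all of its values in $\D$ and satisfies
\begin{equation}\label{ivp}
\xi(0)=\mu^0,\qquad \Jay\dot\xi_j(t)+\partial_{\mu_j}F_j(\xi(t))\ni0\quad\text{for a.e. $t\ge0$ and $j=1,\dots,N$.}
\end{equation}
This path is Lipschitz. As $t\to\infty$, its average
\[
\bar\xi(t)=\frac1t\int_0^t\xi(s)\,ds
\]
converges weak* to a Nash equilibrium.
\end{thm}

\begin{rem}
The displayed definition of $\D$ in \cite{Hynd} asks the $N$ sets in \eqref{domain} to have a common element, although the proof there works with \eqref{domain}. The displayed set is contained in ours, so all of its points are covered as initial conditions. The flow can leave that smaller set (Appendix \ref{exampleSect}), so \eqref{domain} is the correct reading.
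\end{rem}

Our proof rests on three observations.
\begin{enumerate}
\item $K$ is compact in the \emph{norm} of $H^N$. Compactness of the embedding $X^*\subset H$ is mentioned in \cite{Hynd} but is not exploited there. It removes the need to compare two approximations and the need to pass from weak to weak* convergence.
\item If the implicit scheme is run in continuous time from a suitable \emph{affine} history, it produces a Lipschitz path that solves the scheme exactly at every time. There is then nothing to interpolate and no error term to estimate.
\item The scheme gives an inequality involving only the values of the costs, which passes to the limit by continuity. This one inequality yields both the equation and the fact that $\xi(t)\in\D$ for every $t$. Maximality plays no role.
\end{enumerate}
The remaining ideas are classical, and we prove what we use. The function $\Psi$ and the covering argument in Lemma \ref{resolvent} come from Nikaid\^o and Isoda \cite{NI}; see also Fan \cite{Fan}. The scheme is that of \cite{CL}, where the approximations are step functions, corresponding to a constant history. Integrated inequalities like \eqref{evi} go back to B\'enilan \cite{Benilan}, and \eqref{evi} itself is an integrated form of the inequality studied in \cite{CHS}. Our treatment of the averages is a compact version of the usual proof of the Baillon--Br\'ezis theorem by Opial's argument \cite{Opial}; see \cite[Sections 4 and 5]{PS}.

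Section \ref{prelimSect} collects the background, Section \ref{gameSect} proves Theorem \ref{main}, and Section \ref{symSect} treats symmetric games. The appendices are not part of the proof. The first concerns the definition of $\D$, and the second derives Brouwer's theorem from Theorem \ref{main}.

\section{Preliminaries}\label{prelimSect}
We will use the following textbook facts. Absolute continuity is always meant on bounded intervals.
\begin{itemize}
\item (Brouwer) A continuous map of the convex hull of finitely many points into itself has a fixed point.
\item (Arzel\`a--Ascoli) A sequence of $L$-Lipschitz maps from $[0,\infty)$ into a compact metric space has a subsequence that converges uniformly on bounded intervals.
\item In a Hilbert space, bounded sequences have weakly convergent subsequences, and absolutely continuous paths are differentiable almost everywhere.
\end{itemize}

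Only two properties of $\eta$ matter. It has a finite second moment \cite{Bogachev}, so $\Jay$ is well defined. It is nondegenerate, so the natural map $X^*\to H$ is injective. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of both $H$ and $H^N$. Moving $\mu$ inside the integral that defines $\Jay$ gives
\begin{equation}\label{jay}
\langle\mu,\Jay\sigma\rangle=(\mu,\sigma)\qquad(\mu\in X^*,\ \sigma\in H).
\end{equation}

\begin{lem}\label{compact}
The weak* topology and the norm topology of $H^N$ agree on $K$. In particular, $K$ is a compact subset of $H^N$.
\end{lem}
\begin{proof}
Each $K_j$ is bounded in $X^*$, and it is weak* metrizable because $X$ is separable. A weak* convergent sequence in $K_j$ converges pointwise on $X$ and is dominated by a multiple of $\|x\|_X$, so it converges in $L^2(X,\eta)$. The inclusion $K\to H^N$ is therefore a continuous injection of a compact space, and hence a homeomorphism onto its image.
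\end{proof}

\section{$N$-player games}\label{gameSect}
For $\mu,\nu\in K$, define
\[
\Psi(\mu,\nu)=\sum_{j=1}^N\big(F_j(\nu_j,\mu_{-j})-F_j(\mu)\big).
\]
This function is continuous, is convex in $\nu$, and vanishes when $\nu=\mu$. For $\mu\in K$, put
\begin{equation}\label{defA}
A\mu=\big\{\sigma\in H^N:\ (\sigma,\nu-\mu)\le\Psi(\mu,\nu)\text{ for all }\nu\in K\big\}.
\end{equation}
By \eqref{jay}, $\sigma\in A\mu$ if and only if $\Jay\sigma_j\in\partial_{\mu_j}F_j(\mu)$ for every $j$. (Take $\nu=(\nu_j,\mu_{-j})$ for one direction, and sum over $j$ for the other.) Hence $\D=\{\mu\in K:A\mu\neq\emptyset\}$, the Nash equilibria are the solutions of $0\in A\mu$, and the equation in \eqref{ivp} reads $-\dot\xi(t)\in A\xi(t)$. Moreover, \eqref{monotone} gives
\begin{equation}\label{monA}
(\sigma-\sigma',\mu-\mu')\ge0\qquad(\sigma\in A\mu,\ \sigma'\in A\mu').
\end{equation}

\subsection{One implicit step}
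\begin{lem}\label{resolvent}
For $h>0$ and $z\in H^N$, there is a unique $\mu=R_h(z)\in K$ with $(z-\mu)/h\in A\mu$. The map $R_h$ is $1$-Lipschitz.
\end{lem}
\begin{proof}
Let $g(\mu,\nu)=(z-\mu,\nu-\mu)-h\Psi(\mu,\nu)$. We want $\mu\in K$ with $g(\mu,\nu)\le0$ for all $\nu\in K$. If there is none, the open sets $\{\mu:g(\mu,\nu)>0\}$ cover $K$, and so do those belonging to finitely many points $\nu^1,\dots,\nu^n$. Writing $g^+=\max\{g,0\}$, we obtain continuous weights
\[
w_i(\mu)=\frac{g^+(\mu,\nu^i)}{\sum_k g^+(\mu,\nu^k)}.
\]
Brouwer's theorem on the convex hull of the $\nu^i$ gives a point with $\mu=\sum_iw_i(\mu)\nu^i$. As $g$ is concave in $\nu$, we reach the contradiction
\[
0=g(\mu,\mu)\ge\sum_iw_i(\mu)\,g(\mu,\nu^i)>0.
\]
If $\mu$ and $\mu'$ are solutions for $z$ and $z'$, then \eqref{monA} says $\|\mu-\mu'\|^2\le(z-z',\mu-\mu')$. This gives uniqueness and the Lipschitz bound.
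\end{proof}

\subsection{Flow of mixed strategies}
\begin{prop}\label{existence}
Let $\sigma^0\in A\mu^0$ and $L=\|\sigma^0\|$. There is an $L$-Lipschitz path $\xi:[0,\infty)\to\D$ with $\xi(0)=\mu^0$ and $-\dot\xi(t)\in A\xi(t)$ for almost every $t$.
\end{prop}
\begin{proof}
For $h>0$, define $\xi^h$ recursively by
\begin{equation}\label{delay}
\xi^h(t)=
\begin{cases}
\mu^0-t\sigma^0, & -h\le t\le0,\\
R_h\big(\xi^h(t-h)\big), & t\ge0.
\end{cases}
\end{equation}
The two formulas agree at $t=0$, because $\sigma^0\in A\mu^0$ means that $R_h(\mu^0+h\sigma^0)=\mu^0$. The path is $L$-Lipschitz on $[-h,0]$, and $R_h$ passes this property on to $[0,h]$, then to $[h,2h]$, and so on. Thus $\xi^h:[0,\infty)\to K$ is $L$-Lipschitz. Along some sequence $h\to0$, these paths converge uniformly on bounded intervals to an $L$-Lipschitz $\xi:[0,\infty)\to K$ with $\xi(0)=\mu^0$.

Fix $\nu\in K$ and let $e_h(r)=\frac12\|\xi^h(r)-\nu\|^2$. Convexity of the squared norm and the definition of $R_h$ give
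\[
e_h(r)-e_h(r-h)\le\big(\xi^h(r-h)-\xi^h(r),\,\nu-\xi^h(r)\big)\le h\,\Psi(\xi^h(r),\nu)\qquad(r\ge0).
\]
Divide by $h$ and integrate over $[s,t]$, where $0<s<t$. The left side becomes the mean of $e_h$ on $[t-h,t]$ minus its mean on $[s-h,s]$. Since $\Psi$ is uniformly continuous, letting $h\to0$ yields
\begin{equation}\label{evi}
\frac12\|\xi(t)-\nu\|^2-\frac12\|\xi(s)-\nu\|^2\le\int_s^t\Psi(\xi(r),\nu)\,dr.
\end{equation}
Factoring the difference of squares, we find
\[
\left(\frac{\xi(s)-\xi(t)}{t-s},\ \nu-\frac{\xi(s)+\xi(t)}2\right)\le\frac1{t-s}\int_s^t\Psi(\xi(r),\nu)\,dr.
\]

Now fix any $s>0$. The difference quotients on the left do not depend on $\nu$ and have norm at most $L$. They therefore converge weakly to some $\sigma$ along a sequence $t\downarrow s$, while the second factor converges in norm. It follows that $(\sigma,\nu-\xi(s))\le\Psi(\xi(s),\nu)$ for all $\nu\in K$, that is, $\sigma\in A\xi(s)$. So $\xi(s)\in\D$ for every $s$. Finally, $\sigma=-\dot\xi(s)$ whenever this derivative exists, which is the case almost everywhere.
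\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{existence} provides a Lipschitz solution $\xi$. If $\vartheta$ is another solution, \eqref{monA} gives $\frac{d}{dt}\|\xi-\vartheta\|^2\le0$ almost everywhere, so $\vartheta=\xi$.

The averages $\bar\xi(t)$ lie in the compact convex set $K$. By Lemma \ref{compact}, it is enough to show that they have only one cluster point in $H^N$ as $t\to\infty$, and that this point is an equilibrium. Let $p=\lim_k\bar\xi(t_k)$ with $t_k\to\infty$. For $\nu\in K$ and $\sigma\in A\nu$, \eqref{monA} gives
\[
\frac{d}{dt}\,\frac12\|\xi(t)-\nu\|^2=(\dot\xi(t),\xi(t)-\nu)\le(\sigma,\nu-\xi(t))
\]
almost everywhere. Average this over $[0,t_k]$ and let $k\to\infty$. As $\xi$ is bounded,
\begin{equation}\label{cluster}
0\le(\sigma,\nu-p)\qquad\text{whenever }\sigma\in A\nu.
\end{equation}

We apply \eqref{cluster} twice. With $\nu=R_1(p)$ and $\sigma=p-\nu$, it reads $0\le-\|p-\nu\|^2$. Hence $\nu=p$ and $0\in Ap$, so $p$ is a Nash equilibrium. With $\nu=\xi(t)$ and $\sigma=-\dot\xi(t)$, it shows that $\|\xi(t)-p\|^2$ is nonincreasing and therefore has a limit.

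If $q$ is also a cluster point, it follows that
\[
2(\xi(t),q-p)=\|\xi(t)-p\|^2-\|\xi(t)-q\|^2+\|q\|^2-\|p\|^2
\]
has a limit as $t\to\infty$. So does its average $2(\bar\xi(t),q-p)$. Computing the latter limit along the sequences that lead to $p$ and to $q$ gives $(p,q-p)=(q,q-p)$. Thus $p=q$.
\end{proof}

\section{Symmetric games}\label{symSect}
Hynd's second theorem concerns a nonempty, convex, weak* compact $K\subset X^*$ and a weak* continuous $G:K\times K\to\R$ that is convex in its second variable. The choice $G(\mu,\nu)=F_1(\nu,\mu,\dots,\mu)$ describes a symmetric game, and $G(\mu,\nu)=\int f(s,\mu)\,d\nu(s)$ describes a static mean field game. Let
\[
\partial_\nu G(\mu,\mu)=\big\{x\in X:\ \langle\nu-\mu,x\rangle\le G(\mu,\nu)-G(\mu,\mu)\text{ for all }\nu\in K\big\}.
\]
We call $\mu$ an \emph{equilibrium} if this set contains $0$, and we write $\mu\in\mathcal C$ if it meets $\Jay(H)$.

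\begin{thm}[Hynd {\cite[Theorem 4.8]{Hynd}}]
Assume that $\langle\mu-\mu',x-x'\rangle\ge0$ for all $x\in\partial_\nu G(\mu,\mu)$ and $x'\in\partial_\nu G(\mu',\mu')$, and let $\mu^0\in\mathcal C$. Then exactly one absolutely continuous $\zeta:[0,\infty)\to H$ takes its values in $\mathcal C$, starts at $\mu^0$, and satisfies $\Jay\dot\zeta+\partial_\nu G(\zeta,\zeta)\ni0$ almost everywhere. It is Lipschitz, and its averages converge weak* to an equilibrium.
\end{thm}
\begin{proof}
Take $N=1$ and $\Psi(\mu,\nu)=G(\mu,\nu)-G(\mu,\mu)$ in \eqref{defA}. This $\Psi$ is continuous, convex in $\nu$ and zero on the diagonal. Also $A\mu=\Jay^{-1}(\partial_\nu G(\mu,\mu))$ satisfies \eqref{monA}. The proofs in Section \ref{gameSect} use nothing else about the game.
\end{proof}

\appendix

\section{An explicit example}\label{exampleSect}
We use a zero-sum game from \cite{AHM} to show that the flow need not preserve
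\[
\D'=\Big\{\mu\in K:\ \bigcap_{j=1}^N\Jay^{-1}\big(\partial_{\mu_j}F_j(\mu)\big)\neq\emptyset\Big\}\subset\D.
\]
Let $X=\R$ carry the standard Gaussian measure, so that $H=\R$ and $\Jay$ is the identity. Take $K_1=K_2=[-2,2]$ and $F_1(\mu)=\mu_1\mu_2=-F_2(\mu)$. This game is monotone. At an interior point the two subdifferentials are $\{\mu_2\}$ and $\{-\mu_1\}$, so such a point lies in $\D'$ exactly when $\mu_1+\mu_2=0$. The unique solution starting from $(1,-1)\in\D'$ is
\[
\xi(t)=(\sin t+\cos t,\ \sin t-\cos t).
\]
It stays in the interior of $K$ and lies outside $\D'$ for $0<t<\pi$.

\section{The role of Brouwer's theorem}
One might hope that monotonicity would make a fixed point theorem unnecessary. We show that Theorem \ref{main} implies Brouwer's theorem in a few lines, so any proof of it in full generality also proves Brouwer's theorem. The analogous fact for equilibria of games that need not be monotone is known; see for instance \cite{KS}. We use infinitely many rescaled copies of the familiar game in which one player applies a map and the other imitates.

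Suppose that $T$ is a continuous map of the closed unit ball $B\subset\R^d$ into itself with no fixed point. Let $X=X^*=\ell^2(\N;\R^d)$, choose any centered, nondegenerate Gaussian measure on $X$, and fix $e\in X^*$ with $(e,e)=1$. Three players choose
\[
\mu_1=(2^{-n}a_n)_{n\in\N},\qquad\mu_2=(2^{-n}b_n)_{n\in\N},\qquad\mu_3=re,
\]
where $a_n,b_n\in B$ and $r\in[0,1]$. These strategy sets are compact and convex. The costs
\[
F_1=r\sum_n2^{-n}|a_n-Tb_n|,\qquad F_2=r\sum_n2^{-n}|b_n-a_n|,\qquad F_3=-r
\]
are weak* continuous and satisfy \eqref{convex}.

Suppose that $r>0$ and $x\in\partial_{\mu_1}F_1(\mu)$. Replacing a single $a_n$ by $Tb_n$ gives
\[
r\,|a_n-Tb_n|\le|x_n|\,|a_n-Tb_n|.
\]
Since $x_n\to0$, we have $a_n=Tb_n$ for all large $n$. If $\partial_{\mu_2}F_2(\mu)$ is also nonempty, the same reasoning gives $b_n=a_n$ for all large $n$, and $T$ has a fixed point. So the three subdifferentials can all be nonempty only where $r=0$.

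For two points with $r=0$, the third term in \eqref{monotone} is zero. The first two terms are nonnegative, because $F_1$ and $F_2$ vanish identically when $r=0$. The game is therefore monotone. Every point with $r=0$ belongs to $\D$, since $(0,0,-e)\in A\mu$ there. Theorem \ref{main} now produces a Nash equilibrium. Its subdifferentials are nonempty, so $r=0$. But the third player would do better with $r=1$, a contradiction.

\end{document}
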